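\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Err}{\mathcal E}
\newcommand{\popt}{\bar p_{\mathrm{opt}}}

\begin{document}

\title{Multi-Task Remote Inference with Few Tasks per Source, Few Sources, or Few Channels: An $\tilde O(1/K)$ Time-Average Optimality Gap for Unit-Size Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-task remote inference system serves $K$ tasks from $M$ sources. Each source can compute only a limited number of features per slot, and all sources share $N$ channels. The known guarantee for this co-scheduling problem has order $\sqrt{M/K}$ for sources of equal size, so it does not vanish in a large network of small devices. We study the long-run average error over reliable channels. Each task has its own error function of the Age of Information, which may be non-monotonic, takes values in $[0,1]$, and is constant beyond an age $\bar\delta$. For unit-size features and any integer $\kappa\ge1$, we compute, in time polynomial in $K$ and $(2\bar\delta)^\kappa$, a periodic schedule whose optimality gap per task is
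\[
O\big((\kappa+\min\{M_\kappa,N\})\log^3(K\bar\delta)/K\big),
\]
where $M_\kappa$ is the number of sources with more than $\kappa$ tasks. Thus, if the number of tasks per source, of sources, or of channels is bounded, the loss of the entire system is polylogarithmic. No indexability, non-degeneracy, or scaling of the budgets is assumed. Allowing a feature to occupy up to $\nu$ channels multiplies the bound by $\nu$ and adds $2(\nu-1)/N$. We also show that the usual Lagrangian bound can stay a constant below the optimum when sources are small, and that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains a polynomially decaying gap on all systems.
\end{abstract}

\section{Introduction}

A roadside camera or a mobile robot often supports several predictors at a distant receiver. The accuracy of each predictor depends on the \emph{Age of Information} (AoI) \cite{kaul} of its latest feature, and this dependence need not be monotonic \cite{timely}. Refreshing a feature uses the processor of one device and a channel shared by all devices.

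Shisher, Piaseczny, Sun, and Brinton \cite{mtri} formulated the resulting multi-task remote inference (MTRI) problem. They priced both resources and proposed a reoptimized maximum gain first policy. For $K$ tasks divided equally among $M$ sources, their bound on the discounted optimality gap has order $(1-\gamma)^{-3}\sqrt{M/K}$, where $\gamma$ is the discount factor.

This bound is informative when each device carries many tasks and the horizon is short. A network usually grows in a different way, by adding devices that carry a few tasks each. The traffic experiment in \cite{mtri}, for instance, has two tasks per source. Two obstacles arise in such a network. First, \emph{the computation constraints do not average out}: pricing them can misjudge every source by a constant. Second, \emph{a good schedule for a source is rigid}. Its tasks are interleaved to fit one processor, and the schedules of different sources have unrelated periods. Merging them with independent offsets makes the channel load fluctuate, and resolving the conflicts disturbs the interleaving. This leads to the following question:

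\begin{quote}
\textbf{\textit{Can arbitrarily many heterogeneous multi-task sources share the channels indefinitely, under hard computation and communication constraints, with a total loss that barely grows with the size of the network?}}
\end{quote}

\subsection{Outline and Summary of Contributions}

We consider reliable channels and error functions that take values in $[0,1]$ and are constant beyond age $\bar\delta$. The notation $\tilde O$ hides a factor $\log^3(K\bar\delta)$.

\begin{itemize}
\item We use a relaxation that keeps the computation constraint exact at every source with at most $\kappa$ tasks (Sec.~\ref{sec:relax}). We turn its solution into a feasible schedule by a multiscale balancing procedure, which shifts the schedules of whole sources (Sec.~\ref{sec:alg}, Lemma~\ref{lem:balance}).

\item For unit-size features and at most $k$ tasks per source, the time-average gap is $\tilde O(k/K)$, \emph{for every number of sources and all budgets}. The running time is polynomial for fixed $k$. For sources of any size, the gap $\tilde O(\min\{M,N\}/K)$ is attained in polynomial time. Both bounds follow from Theorem~\ref{thm:main}, which also covers unequal feature sizes.

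\item For unit-size features, one constant channel price determines the optimal error of every system to within $\tilde O(1/\sqrt K)$, and to within $\tilde O(1/K)$ when $k$, $M$, or $N$ is bounded (Corollary~\ref{cor:price}). The guarantees extend to the normalized discounted error with an extra term $2(1-\gamma)\bar\delta$ (Corollary~\ref{cor:disc}).

\item Theorem~\ref{thm:limits} gives three limits. Pricing all constraints can leave a constant gap. The order $1/K$ cannot be improved relative to our relaxation. A gap of $K^{-\alpha}$ on all systems is NP-hard to attain, for every fixed $\alpha>0$.
\end{itemize}

\subsection{Related Works}

MTRI is a weakly coupled Markov decision process (MDP), and the analysis in \cite{mtri} builds on the fluid policies of Brown and Zhang \cite{brown}. For the average criterion with fully heterogeneous arms, Zhang, Hong, and Wang \cite{zhang} obtain a gap of $O(1/\sqrt K)$. They assume a mixing condition, a fixed number of constraints, and budgets proportional to $K$. Hong et al.\ \cite{hong} obtain $O(1/K)$ for identical arms under aperiodic unichain, non-degeneracy, and local stability conditions. These results allow stochastic transitions, which ours do not. In our setting, however, the arms are periodic and may all differ, and the number of constraints may be proportional to $K$.

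With a single budget, the problem is closely related to planning with recovering rewards. Simchi-Levi, Zheng, and Zhu \cite{simchi} obtain a ratio $1-O(1/\sqrt N)$ with $N$ plays per slot, and show that this is nearly tight for purely periodic policies. Papadigenopoulos, Caramanis, and Shakkottai \cite{papa} improve the constants using independent random offsets. Kempe, Schulman, and Tamuz \cite{kempe} combine random offsets with a matching to construct nearly regular sequences. In pinwheel scheduling \cite{holte}, a recent preprint \cite{pinwheel} evens out visits by giving each task a time-varying phase. We also vary phases over time, and our single-channel case is closely related to that line of work. Those works have no per-source constraints. Here the objects being shifted are arbitrary multi-task schedules, each of which must continue to fit its own processor.

We borrow several tools. Rounding to a vertex of a polytope is due to Beck and Fiala \cite{beck} and B\'ar\'any and Grinberg \cite{barany}. Gupta et al.\ \cite{gupta} arrange such vertices in a binary tree to limit the number of changes. Lemma~\ref{lem:tree} is a variant of their idea in which the tree divides the constraints instead of the variables. The exchange in Lemma~\ref{lem:exchange} is a weighted form of matroid augmentation. The main new ingredient is Lemma~\ref{lem:balance}.

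\section{System Model}

\subsection{Overview}
We adopt the model of \cite{mtri} and use a single index $i$ for tasks. Source $m$ owns a set $\mathcal T_m$ of $k_m$ tasks. Let $K=\sum_m k_m$ and $k_{\max}=\max_m k_m$. The decision $\pi_i(t)\in\{0,1\}$ equals one if the feature of task $i$ is computed and sent in slot $t$.

\subsection{Computation Model}
Source $m$ has an integer budget $C_m$, and we may assume $1\le C_m\le k_m$. In every slot,
\begin{equation}\label{eq:comp}
\sum_{i\in\mathcal T_m}\pi_i(t)\le C_m,\qquad m=1,\dots,M.
\end{equation}

\subsection{Communication Model}
A feature of task $i$ occupies $n_i\in\{1,\dots,\nu\}$ of the $N\ge1$ channels. In every slot,
\begin{equation}\label{eq:comm}
\sum_i n_i\pi_i(t)\le N.
\end{equation}
Features have \emph{unit size} if $\nu=1$. This is the case treated in the proofs of \cite{mtri}. Delivery is reliable and takes one slot. Hence the AoI satisfies $\Delta_i(t+1)=1$ if $\pi_i(t)=1$, and $\Delta_i(t+1)=\Delta_i(t)+1$ otherwise.

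\subsection{Inference Model}
Let $c_i(\delta)=w_ip_i(\delta)$ be the weighted inference error of task $i$ at age $\delta$.

\begin{assumption}\label{as:err}
For all $i$ and $\delta$, $0\le c_i(\delta)\le1$. There is an integer $\bar\delta\ge2$ such that $c_i(\delta)=c_i(\bar\delta)$ for all $i$ and all $\delta\ge\bar\delta$.
\end{assumption}

The first part is the boundedness condition of \cite{mtri} after rescaling. The second corresponds to the age truncation used there for computation. Assumption~\ref{as:err} is in force throughout, and the functions $c_i$ are given as rational tables. Note that the capped age $\min\{\Delta_i(t),\bar\delta\}$ is determined by the preceding $\bar\delta$ decisions.

\section{Scheduling Problem Formulation}

A policy is \emph{feasible} if it satisfies \eqref{eq:comp}--\eqref{eq:comm} in every slot. It may be randomized and may use the history of the ages. Its average error per task is
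\begin{equation}
\bar p_\pi=\limsup_{T\to\infty}\frac1{KT}\sum_{t=0}^{T-1}\sum_i\mathbb E_\pi[c_i(\Delta_i(t))].
\end{equation}
Let $\popt$ be the infimum of $\bar p_\pi$ over feasible policies. It does not depend on the initial ages. The \emph{optimality gap} of $\pi$ is $\bar p_\pi-\popt$. All constants hidden by $O(\cdot)$ below are absolute.

\section{Problem Relaxation}\label{sec:relax}

\subsection{Source-Level Relaxation}

Fix an integer $\kappa\ge1$. A source is \emph{small} if $k_m\le\kappa$ and \emph{large} otherwise. Let $M_\kappa$ be the number of large sources, and put
\[
H_\kappa=\kappa+\min\{M_\kappa,N\}.
\]
We partition the tasks into \emph{units}. Each small source is one unit, with budget $C_m$. Each task of a large source is a unit by itself, with budget $1$. A unit $u$ thus has $k_u\le\kappa$ tasks and a budget $C_u\le k_u$.

The state of a unit is its vector of capped ages. An action is a set of at most $C_u$ of its tasks. The transitions form a directed graph with one edge per state--action pair, and so with at most $(2\bar\delta)^\kappa$ edges.

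The relaxation chooses, for each unit, a probability distribution $x_u$ on these edges with equal inflow and outflow at every state. It imposes \eqref{eq:comp} in expectation at the large sources and imposes \eqref{eq:comm} in expectation. Its objective is the expected error per task. Denote the value of this linear program by $\bar p_\kappa(N)$. For $\kappa=1$, it is the time-average form of the Lagrangian bound in \cite{mtri}.

\begin{lemma}\label{lem:relax}
We have $\bar p_\kappa(N)\le\bar p_{k_{\max}}(N)\le\popt$. For $0\le N'\le N$, we have $\bar p_\kappa(N')\le\bar p_\kappa(N)+(N-N')/N$.
\end{lemma}

\begin{proof}
Every limit point of the expected empirical state--action frequencies of a feasible policy is feasible for the relaxation. Hence $\bar p_{k_{\max}}(N)\le\popt$. Passing from the joint frequencies of a source to the marginals of its tasks gives $\bar p_\kappa(N)\le\bar p_{k_{\max}}(N)$. For the last claim, mix an optimal solution, with weight $N'/N$, with the solution that never transmits.
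\end{proof}

\subsection{Periodic Patterns}

Set $L=\lceil\log_2(K\bar\delta)\rceil$ and $F=2^L$. A \emph{pattern} $S$ is a finite multiset of \emph{requests} $(i,t)$ with $t\in\mathbb Z_F$. It asks for task $i$ to be updated in all slots congruent to $t$ modulo $F$. A pattern is \emph{unit-feasible} if each unit $u$ has at most $C_u$ requests in each slot.

Let $P_i(g)=\sum_{\delta=1}^g c_i(\delta)$. The error of task $i$ in one frame of $F$ slots is $\sum_gP_i(g)$, summed over the cyclic gaps $g$ between its consecutive requests. It is $Fc_i(\bar\delta)$ if the task has no requests. Let $\Err(S)$ be the total over the tasks under consideration. Repeating a pattern for the whole system gives average error $\Err(S)/(KF)$.

Each $P_i$ is nondecreasing and $1$-Lipschitz, with $P_i(0)=0$, even when $c_i$ is not monotonic. This has two consequences.

\begin{itemize}
\item[(E1)] Moving a request by $d$ slots raises $\Err$ by at most $d$, since each one-slot move lengthens at most one gap by one. Deleting a duplicate request leaves $\Err$ unchanged.
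\item[(E2)] Deleting all but the last request of a task in an interval of $\ell\le F$ slots raises $\Err$ by at most $\ell$. Indeed, the gap entering the interval grows by at most $\ell$, and the gaps inside it disappear.
\end{itemize}

We measure load with two weight vectors: $v=\mathbf 1$ for computation and $v=\mathbf n=(n_i)$ for communication. Write
\[
a_S^v(t)=\sum_{i:(i,t)\in S}v_i,\qquad \rho^v(S)=\frac1F\sum_{t\in\mathbb Z_F}a^v_S(t),
\]
where requests are counted with multiplicity. Let $\|v\|=\max_iv_i$.

\begin{lemma}\label{lem:initial}
Let $1\le N'\le N$. In time polynomial in the input size and $(2\bar\delta)^\kappa$, one can compute a unit-feasible pattern $S$ such that $\rho^{\mathbf n}(S)\le N'$, each large source $m$ has at most $C_mF$ requests, and
\[
\Err(S)\le F\big(K\bar p_\kappa(N')+H_\kappa+2\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:initial}.
\end{proof}

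\section{Scheduling Policy}

\subsection{Balance-and-Exchange Policy}\label{sec:alg}

The pattern of Lemma~\ref{lem:initial} meets the remaining budgets only on average. We measure its distance from feasibility with slowly varying prices. Let $\Psi$ be the set of $F$-periodic functions $\psi:\mathbb Z\to[0,\infty)$ with $|\psi(t+1)-\psi(t)|\le1$ for all $t$.

\begin{definition}[\textbf{Congestion}]
The congestion of a pattern $S$ relative to a rate $\rho$ is
\[
\Gamma^v(S,\rho)=\sup_{\psi\in\Psi}\sum_{t\in\mathbb Z_F}\psi(t)\big(a^v_S(t)-\rho\big).
\]
\end{definition}

Congestion is nonincreasing in $\rho$. Moving a request by one slot raises it by at most $\|v\|$. It is also subadditive:
\begin{equation}\label{eq:subadd}
\Gamma^v(S_1\uplus S_2,\rho_1+\rho_2)\le\Gamma^v(S_1,\rho_1)+\Gamma^v(S_2,\rho_2).
\end{equation}

The next lemma is the main tool. Its bounds depend on the number of units only through $L$.

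\begin{lemma}[\textbf{Balancing}]\label{lem:balance}
Let $S$ be a unit-feasible pattern for any collection of units with at most $k$ tasks each. In time polynomial in $F$ and $\nu$, one can compute a unit-feasible pattern $S'$ such that, for both $v=\mathbf 1$ and $v=\mathbf n$,
\begin{align*}
\Err(S')&\le\Err(S)+O(kFL^3),\\
\Gamma^v\big(S',\rho^v(S)\big)&=O(\|v\|kFL^3).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:balance}.
\end{proof}

The idea is as follows. A uniformly random delay makes the expected load constant. We write such a delay as a sum of $O(L^2)$ independent two-valued delays and fix them one at a time, largest first. The delays not yet fixed smooth the prices. As a result, when a delay of size $s$ is being fixed, every price function is almost a polynomial of degree $O(L)$ on blocks of about $Ls$ slots. It is then enough to preserve $O(L)$ moments of the load in each block, however many units there are. These equations can be met while few units change their choice from one block to the next.

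The second tool turns small congestion into feasibility without violating the budgets that already hold.

\begin{lemma}[\textbf{Exchange}]\label{lem:exchange}
Let the tasks be partitioned into classes, each with an integer limit on its number of requests per slot. Suppose $S$ obeys these limits, $A$ is an integer, and $\Gamma=\Gamma^v(S,A)<\infty$. With at most $2\Gamma$ one-slot moves, found in time polynomial in $|S|$, $F$, and $\|v\|$, one obtains a pattern $S'$ that obeys the same limits and satisfies
\[
a^v_{S'}(t)\le A+2(\|v\|-1)\quad\text{for all }t.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

\medskip
\noindent\textbf{Algorithm 1: Balance-and-Exchange (BE) Policy}
\begin{enumerate}
\item Set $N'=N-2(\nu-1)$. If $N'\le0$, return the idle schedule. Otherwise, compute the pattern of Lemma~\ref{lem:initial}.
\item Start with one \emph{group} per large source. While two groups together have at most $F$ requests, merge them. Give each merged group the limit $1$ and each unmerged source the limit $C_m$.
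\item Apply Lemma~\ref{lem:balance} to each group separately, with $k=1$. Apply it once more to all small sources together, with $k=\kappa$.
\item Apply Lemma~\ref{lem:exchange} to each group, with $v=\mathbf 1$, with $A$ equal to the group's limit, and with its units as classes.
\item Apply Lemma~\ref{lem:exchange} to the whole system, with $v=\mathbf n$, $A=N'$, and the sources as classes with limits $C_m$.
\item Delete duplicate requests and repeat the frame forever.
\end{enumerate}

All of this is done offline. During operation, the scheduler reads a table of $F<2K\bar\delta$ slots.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:err}, for every integer $\kappa\ge1$, Algorithm~1 is deterministic, runs in time polynomial in the input size, $\nu$, and $(2\bar\delta)^\kappa$, and returns a feasible periodic policy with
\begin{align}
\bar p_{\mathrm{BE}}-\popt&\le\bar p_{\mathrm{BE}}-\bar p_\kappa(N)\nonumber\\
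&\le O\!\left(\frac{\nu H_\kappa\log^3(K\bar\delta)}{K}\right)+\frac{2(\nu-1)}N,\label{eq:main}
\end{align}
where $H_\kappa=\kappa+\min\{M_\kappa,N\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Choosing $\kappa=k_{\max}$ or $\kappa=1$ gives the following.

\begin{corollary}\label{cor:regimes}
Suppose that features have unit size.
\begin{enumerate}
\item[(a)] For all $M$, $N$, and $(C_m)$, a gap of $O(k_{\max}L^3/K)$ is attained in time polynomial in the input size and $(2\bar\delta)^{k_{\max}}$.
\item[(b)] For all $(k_m)$ and $(C_m)$, a gap of $O(\min\{M,N\}L^3/K)$ is attained in polynomial time.
\end{enumerate}
\end{corollary}

By \eqref{eq:main}, the same orders hold for unequal sizes when $\nu$ is fixed and $N$ is proportional to $K$. In particular, the time-average gap is $O(\log^3 r/r)$ in the scaling of \cite{mtri}, where tasks and budgets are multiplied by $r\to\infty$. The logarithmic dependence on $\bar\delta$ matters when channels are scarce. Typical ages are then at least of order $K/N$, so the relevant age range grows with the system.

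Next, let $g_m(\mu)$ be the least long-run average cost of source $m$ operating alone under \eqref{eq:comp}, when it pays its total error plus $\mu$ for each channel use.

\begin{corollary}[\textbf{A single price}]\label{cor:price}
For unit-size features,
\begin{multline*}
0\le\popt-\max_{\mu\ge0}\frac1K\Big(\sum_mg_m(\mu)-\mu N\Big)\\
=O\Big(\min\{k_{\max},M,N,\sqrt K\}\,\frac{L^3}K\Big).
\end{multline*}
\end{corollary}
\begin{proof}
The value $g_m(\mu)$ is the minimum mean cost of a cycle in the transition graph of source $m$. By linear programming duality, the maximum therefore equals $\bar p_{k_{\max}}(N)$. Apply Lemma~\ref{lem:relax} and Theorem~\ref{thm:main} with $\kappa\in\{1,\lceil\sqrt K\rceil,k_{\max}\}$, and use $M_\kappa\le K/\kappa$.
\end{proof}

To compare with the discounted criterion, let $e_t=K^{-1}\sum_ic_i(\Delta_i(t))$ and $J_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[e_t]$. This is the objective of \cite{mtri} multiplied by $1-\gamma$.

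\begin{corollary}\label{cor:disc}
Start the BE frame at a uniformly random position. For all initial ages and all $\gamma\in(0,1)$, its gap with respect to $J_\gamma$ is at most the right side of \eqref{eq:main} plus $2(1-\gamma)\bar\delta$.
\end{corollary}
\begin{proof}
For this policy, $\mathbb E[e_t]=\bar p_{\mathrm{BE}}$ when $t\ge\bar\delta$. Hence $J_\gamma\le\bar p_{\mathrm{BE}}+(1-\gamma)\bar\delta$.

Now take any feasible decision sequence and repeat its first $T$ decisions periodically. The steady-state errors of this repetition agree with $e_t$ for $\bar\delta\le t<T$. Thus $\sum_{t<T}e_t\ge T\popt-\bar\delta$ for every $T\ge1$. Multiplying by $(1-\gamma)^2\gamma^{T-1}$ and summing gives $J_\gamma(\pi)\ge\popt-(1-\gamma)\bar\delta$ for every feasible $\pi$.
\end{proof}

\subsection{Limits of Relaxation and Computation}

\begin{theorem}\label{thm:limits}
The following hold for unit-size features.
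\begin{enumerate}
\item[(a)] For every $M$, there is a system with three tasks per source and $\popt-\bar p_1(N)\ge1/24$.
\item[(b)] For every $K\ge3$, there is a system with one task per source and $\popt-\bar p_\kappa(N)\ge1/(8K)$ for all $\kappa$.
\item[(c)] Fix $\alpha>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for every system, an explicit feasible periodic schedule with gap at most $K^{-\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

By (a), no comparison with the fully priced bound can prove Corollary~\ref{cor:regimes}(a). By (c), an efficient $\tilde O(1/K)$ guarantee requires some restriction on the system.

\section{Conclusion}

For bounded, eventually constant errors and unit-size features, an efficiently computable periodic schedule loses only polylogarithmic total error per slot whenever the number of tasks per source, of sources, or of channels is bounded. In a network of small devices, one can therefore optimize the devices under an average channel budget and enforce the per-slot budget afterward at little cost.

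The results are theoretical. The absolute constants are large, and we report no experiments. The proofs use reliable delivery, and the discounted guarantee is useful only when $(1-\gamma)\bar\delta$ is small. We do not know whether the logarithms, or the factor $k_{\max}$ in Corollary~\ref{cor:price}, are necessary.

\appendices

\section{Proof of Lemma \ref{lem:initial}}\label{app:initial}

Take an optimal solution $(x_u)$ of the relaxation with budget $N'$. Each $x_u$ is a circulation, so it is a mixture of uniform distributions on at most $(2\bar\delta)^\kappa$ simple cycles. Choose a cycle from this mixture, start at a uniformly random edge, and record $F$ consecutive actions. In each recorded slot, the state--action pair has law $x_u$.

Regard the record as an $F$-periodic pattern. This changes the capped ages only in the first $\bar\delta$ slots. We obtain an explicit distribution on unit-feasible patterns for each unit. The expected rates are those of $(x_u)$, and the expected total error is at most
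\[
FK\bar p_\kappa(N')+K\bar\delta\le F\big(K\bar p_\kappa(N')+1\big).
\]

Now minimize the expected error over all distributions on these finite lists of patterns, subject to the average channel constraint and the average constraints of the large sources. Take an optimal vertex. Call a unit \emph{split} if it uses more than one pattern.

A large source whose constraint is tight uses at least one channel on average. So at most $1+\min\{M_\kappa,N\}$ resource constraints are tight, and at most that many units are split.

At most one small source is split. Indeed, small sources appear in only one resource constraint. If two were split, a nonzero perturbation of their distributions would preserve that constraint and be feasible with either sign. This is impossible at a vertex.

Give each split unit the empty pattern. No rate increases, and at most $H_\kappa+1$ tasks are affected, each by at most $F$. All linear programs used have size polynomial in the input size and $(2\bar\delta)^\kappa$. \hfill$\square$

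\section{Proof of Lemma \ref{lem:balance}}\label{app:balance}

We first show how to solve a different linear system in each block while changing few variables between blocks.

\begin{lemma}\label{lem:tree}
Let $B$ be a power of two and let $U$ be a finite set. For each $b\in\mathbb Z_B$, let $d$ rational linear equations on $\mathbb R^U$ be given, all satisfied by $(\frac12,\dots,\frac12)$. In polynomial time, one can find $z_b\in[0,1]^U$ for all $b$ such that:
\begin{enumerate}
\item[(i)] $z_b$ satisfies the equations of $b$ and has at most $d$ fractional coordinates;
\item[(ii)] at most $dB(1+\log_2B)$ pairs $(u,b)$ have $\lfloor z_{b,u}\rfloor\ne\lfloor z_{b+1,u}\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form the binary tree of dyadic intervals of $\{0,\dots,B-1\}$ and process it from the root. At a node $I$, consider the points of $[0,1]^U$ that satisfy the equations of all $b\in I$ and agree with the parent's point on its integer coordinates. At the root, omit the second condition. This polytope contains the parent's point, or the all-$\frac12$ point at the root. Choose a vertex. It has at most $d|I|$ fractional coordinates. The points chosen at the leaves satisfy (i).

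Two leaves can differ only in coordinates that are fractional at their lowest common ancestor. Each internal node $I$ is that ancestor for exactly one pair $(b,b+1)$ with $b<B-1$. These pairs contribute at most $\sum_Id|I|=dB\log_2B$ changes. The pair $(B-1,0)$ contributes at most $dB$.

Each polytope is defined by the original equations and by $0/1$ restrictions, so the bit lengths remain polynomial.
\end{proof}

\emph{Setup.} Let $q$ be the power of two with $L\le q<2L$, and let $Q=16q$. Take independent uniform bits $\beta_{l,r}$ for $0\le l<L$ and $1\le r\le Q$, and set
\[
R_0=\sum_{r=1}^Q\sum_{l=0}^{L-1}2^l\beta_{l,r}.
\]
These bits appear only in the analysis. Fix $\psi\in\Psi$ and $v\in\{\mathbf 1,\mathbf n\}$; the construction will not depend on this choice. For a pattern $W$ and an integer random variable $R$, define
\[
\Phi(W,R)=\sum_{(i,t)\in W}v_i\,\mathbb E[\psi(t+R)].
\]
Since $R_0$ is uniform modulo $F$,
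\begin{equation}\label{eq:start}
\Phi(S,R_0)=\rho^v(S)\sum_{t\in\mathbb Z_F}\psi(t).
\end{equation}

We remove the $QL$ terms of $R_0$ one at a time, in nonincreasing order of $l$. Consider one stage. The current pattern $W$ is unit-feasible, and the current delay is $R=s\beta+R'$, where $s=2^l$ and $\beta$ is the bit being removed. We will construct a unit-feasible pattern $W'$ with
\begin{align}
\Err(W')&\le\Err(W)+O(kFL),\label{eq:stageE}\\
\Phi(W',R')&\le\Phi(W,R)+O(\|v\|kFL).\label{eq:stageP}
\end{align}
After all $QL\le32L^2$ stages, the delay is zero. Summing \eqref{eq:stageE} and \eqref{eq:stageP}, using \eqref{eq:start}, and taking the supremum over $\psi$ then proves the lemma.

\emph{Step 1: The smoothed price is locally almost a polynomial.}
Let $f(t)=\mathbb E[\psi(t+R')]$. Then $f\in\Psi$. Write $\partial g(t)=g(t+1)-g(t)$. If $Y$ is uniform on $\{0,\dots,s-1\}$, then
\[
\partial\,\mathbb E[g(t+Y)]=\frac{g(t+s)-g(t)}s.
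\]
All bits of levels below $l$ are still present, so $R'$ has $Q$ independent copies of $Y$ as summands. Applying the identity $Q$ times, starting from $|\partial\psi|\le1$, gives
\[
|\partial^{Q+1}f|\le(2/s)^Q.
\]

Divide $\{0,\dots,F-1\}$ into $B=F/\ell$ blocks of length $\ell=\min\{qs,F\}$. Then $B$ is a power of two and $s\le\ell\le qs$. For a block $b$ starting at $t_0$, define the Newton polynomial
\[
h_b(t_0+x)=\sum_{r=0}^Q\binom xr\partial^rf(t_0).
\]
For integers $x\ge0$, the remainder is
\[
(f-h_b)(t_0+x)=\sum_{y=0}^{x-Q-1}\binom{x-1-y}{Q}\partial^{Q+1}f(t_0+y).
\]
The coefficients sum to $\binom x{Q+1}\le x(ex/Q)^Q$. Hence, for $0\le x\le2qs$,
\begin{equation}\label{eq:newton}
|(f-h_b)(t_0+x)|\le2qs\Big(\frac e4\Big)^{16q}\le qF2^{-8q}\le F^{-2}.
\end{equation}
This range covers the block and its translate by $s$.

\emph{Step 2: Choose a shift for each unit and block.}
Let $W_{b,u}$ be the requests of unit $u$ in block $b$. For each block, impose the $2Q$ equations
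\begin{equation}\label{eq:moments}
\sum_u\big(z_{b,u}-\tfrac12\big)\sum_{(i,t)\in W_{b,u}}v'_i\big((t+s)^r-t^r\big)=0,
\end{equation}
for $1\le r\le Q$ and $v'\in\{\mathbf 1,\mathbf n\}$. Solve them by Lemma~\ref{lem:tree}, and set $\sigma_{b,u}=\lfloor z_{b,u}\rfloor$.

Let $X_u$ be the number of blocks with $\sigma_{b,u}\ne\sigma_{b+1,u}$. If $B=1$, all $X_u$ vanish. Otherwise $\ell=qs$, so $2QBs=32F$. In either case,
\begin{equation}\label{eq:switch}
s\sum_uX_u\le32(L+1)F.
\end{equation}

Define
\[
\Phi_z=\sum_{b,u}\sum_{(i,t)\in W_{b,u}}v_i\big[(1-z_{b,u})f(t)+z_{b,u}f(t+s)\big].
\]
With all $z_{b,u}=\frac12$, this sum equals $\Phi(W,R)$. By \eqref{eq:moments}, the difference between the two sums would vanish if $f$ were replaced by $h_b$ in each block. Unit-feasibility gives $|W|\le KF\le F^2$. Therefore \eqref{eq:newton} yields
\begin{equation}\label{eq:fractional}
\Phi_z\le\Phi(W,R)+\|v\|.
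\end{equation}

\emph{Step 3: Thin the fractional pairs.}
There are at most $2QB$ pairs $(b,u)$ with fractional $z_{b,u}$. For each of them, keep only the last request of each task in $W_{b,u}$. By (E2), this raises $\Err$ by at most $2QBk\ell=2QkF$. It does not raise $\Phi_z$, because $f\ge0$.

Each such pair now has at most $k$ requests. Since $f$ is $1$-Lipschitz, replacing $z$ by $\sigma$ raises $\Phi_z$ by at most $2QBk\|v\|s\le2Q\|v\|kF$.

\emph{Step 4: Shift.}
Delay every remaining request of $W_{b,u}$ by $s\sigma_{b,u}$. The potential $\Phi(\cdot,R')$ of the resulting pattern is the sum obtained at the end of Step~3.

The shift may change the order of the requests of a task $i$ in unit $u$. Suppose the task has requests. List their times before the shift, extended periodically, as $\cdots\le t_{j-1}\le t_j\le\cdots$, and let $t'_j$ be the shifted times. Keep request $j$ only if $t'_j>t'_{j'}$ for all $j'<j$. The kept requests form a nonempty periodic set.

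The gap ending at a kept request $j$ is at most $t'_j-t'_{j-1}$. This equals $t_j-t_{j-1}$, except for at most $X_u$ indices per frame, where it is larger by at most $s$. Since $P_i$ is nonnegative, nondecreasing, and $1$-Lipschitz, the error of task $i$ rises by at most $sX_u$. Thus $\Err$ rises by at most $ks\sum_uX_u$. The deletions do not raise the potential.

\emph{Step 5: Restore the unit budgets.}
The requests of unit $u$ now in slot $t$ came from slots $t$ and $t-s$. Both slots contribute only if the block of $t-s$ was shifted and the block of $t$ was not. This occurs for at most $sX_u$ slots. Hence the total number of requests of $u$ in excess of its budget is at most $C_usX_u$.

Let $d_u=\lceil k_u/C_u\rceil$, so that $d_u\le2k/C_u$ and $d_u\le F$. Take a slot $t$ in which $u$ exceeds its budget, and examine the slots $t,\dots,t+d_u-1$.
\begin{itemize}
\item If one of them has fewer than $C_u$ requests of $u$, move a request there from $t$.
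\item Otherwise they hold more than $d_uC_u\ge k_u$ requests of $u$, so two belong to the same task. Delete one of the two. By (E1), this costs at most $d_u$, since we could first move it onto the other. Either the excess has fallen, or a slot now has room and we move a request there from $t$.
\end{itemize}
In both cases the excess falls by one, $\Err$ rises by at most $2d_u$, and the potential rises by at most $\|v\|d_u$. Repeat until the pattern is unit-feasible, and call it $W'$. In total, this step raises $\Err$ by at most $4ks\sum_uX_u$ and the potential by at most $2\|v\|ks\sum_uX_u$.

Combining Steps 3--5 with \eqref{eq:switch}, \eqref{eq:fractional}, and $Q\le32L$ proves \eqref{eq:stageE} and \eqref{eq:stageP}. The coefficients in \eqref{eq:moments} have $O(L^2+\log\nu)$ bits, so each stage takes polynomial time. \hfill$\square$

\section{Proof of Lemma \ref{lem:exchange}}\label{app:exchange}

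Write $a=a^v_S$ and $V=\|v\|$. Let $y(t)$ be a signed flow from slot $t$ to slot $t+1$. Minimize $\sum_t|y(t)|$ subject to
\begin{equation}\label{eq:flow}
a(t)+y(t-1)-y(t)\le A,\qquad t\in\mathbb Z_F.
\end{equation}
Attach multipliers $\psi(t)\ge0$ to these constraints. The infimum of the Lagrangian over $y$ is finite exactly when $\psi\in\Psi$, and it then equals $\sum_t\psi(t)(a(t)-A)$. So the dual value is $\Gamma$, and the primal is feasible with the same value. The primal is a minimum-cost flow problem with integer data. Choose an integer optimum $y$.

Suppose that $a(t)\ge A+2V-1$ for some $t$. By \eqref{eq:flow}, either $y(t)\ge V$ or $-y(t-1)\ge V$. By symmetry, assume the former. If $a(t+1)\ge a(t)$, then \eqref{eq:flow} gives $y(t+1)>y(t)$, and we replace $t$ by $t+1$. The flow strictly increases along this walk, so the walk cannot go around the cycle. It ends at a slot with
\[
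y(t)\ge V\quad\text{and}\quad a(t)>a(t+1).
\]

Some class therefore has more weight in slot $t$ than in slot $t+1$. If this class is below its limit in slot $t+1$, move one of its requests there from $t$. Otherwise, it has at least as many requests in $t+1$ as in $t$. Its heaviest request in $t$ is then strictly heavier than its lightest request in $t+1$, and we swap the two.

Either operation preserves all class limits and transfers an integer weight $\omega\in[1,V]$ from $t$ to $t+1$. Replace $y(t)$ by $y(t)-\omega\ge0$. Then \eqref{eq:flow} still holds, and $\sum_t|y(t)|$ has fallen by at least one. After at most $\Gamma$ operations, each consisting of at most two one-slot moves, every load is at most $A+2V-2$.

Finally, an optimal flow moves each unit of weight at most $F$ slots. Hence $\Gamma\le V|S|F$, which bounds the running time. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

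The first inequality follows from Lemma~\ref{lem:relax}. If $N'\le0$, the right side of \eqref{eq:main} is at least one and there is nothing more to prove. Assume $N'\ge1$.

Let $G$ be the number of groups after step~2 of Algorithm~1. If $G\ge2$, any two groups together have more than $F$ requests, so there are more than $GF/2$ requests in total. There are at most $NF$ requests. Hence $G\le2\min\{M_\kappa,N\}$, and this also holds when $G\le1$.

Let $S_0$ be the initial pattern of the small sources, and let $S_1,\dots,S_G$ be those of the groups. Put $\rho_g=\rho^{\mathbf n}(S_g)$, so that $\sum_{g=0}^G\rho_g\le N'$.

By Lemma~\ref{lem:balance}, step~3 raises $\Err$ by $O((\kappa+G)FL^3)$. Afterward, the $\mathbf n$-congestion relative to $\rho_g$ is $O(\nu\kappa FL^3)$ for $g=0$ and $O(\nu FL^3)$ for $g\ge1$.

For $g\ge1$, the rate $\rho^{\mathbf 1}(S_g)$ is at most the limit of the group. The $\mathbf 1$-congestion of the balanced group relative to that limit is therefore $O(FL^3)$. Step~4 enforces the limit exactly, using $O(FL^3)$ one-slot moves per group. These moves add $O(FL^3)$ to the group's error and $O(\nu FL^3)$ to its $\mathbf n$-congestion.

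Every source now satisfies \eqref{eq:comp}. Small sources do so by unit-feasibility, and large sources by the limits of their groups. By \eqref{eq:subadd}, the combined pattern $S$ has
\[
\Gamma^{\mathbf n}(S,N')=O\big(\nu(\kappa+G)FL^3\big)=O(\nu H_\kappa FL^3).
\]
Step~5 preserves \eqref{eq:comp} and brings every channel load to at most $N'+2(\nu-1)=N$. By (E1), it adds $O(\nu H_\kappa FL^3)$ to $\Err$. Deleting duplicates changes no error and raises no load, so the final schedule is feasible.

Adding these increases to the bound of Lemma~\ref{lem:initial} and dividing by $KF$ gives
\[
\bar p_{\mathrm{BE}}\le\bar p_\kappa(N')+O(\nu H_\kappa L^3/K).
\]
The last claim of Lemma~\ref{lem:relax} now gives \eqref{eq:main}. The running time follows from Lemmas~\ref{lem:initial}--\ref{lem:exchange} and $F<2K\bar\delta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}

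A \emph{$d$-task} has error $0$ at ages up to $d$ and error $1$ at larger ages. Updating it every $d$ slots gives zero error at rate $1/d$.

\emph{Parts (a) and (b).} We use a standard example from pinwheel scheduling. Let a $2$-task, a $3$-task, and a $6$-task share one update per slot. Their rates sum to one.

Suppose that all three have zero error in slots $t_0,\dots,t_0+7$, where $t_0\ge1$. The $6$-task is then updated in some slot $t\in[t_0,t_0+5]$. The $2$-task must be updated in both $t-1$ and $t+1$. The $3$-task therefore has error $1$ in slot $t+2$, a contradiction. So the three tasks have total average error at least $1/8$.

For (a), give each source one such triple, and set $C_m=1$ and $N=M$. Then $\bar p_1(N)=0$ and $\popt\ge1/24$.

For (b), place the three tasks at separate sources, add $K-3$ single-task sources with identically zero error, and set $N=1$. The relaxation has value zero for every $\kappa$, while $\popt\ge1/(8K)$.

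\emph{Part (c).} Kobayashi, Lin, and Swernofsky \cite{dense} proved that the following problem is strongly NP-complete. Given positive integers $d_1,\dots,d_k$ with $\sum_i1/d_i=1$, decide whether there is a schedule with one update per slot that updates each task $i$ in every window of $d_i$ slots. We may thus take the $d_i$ to be written in unary. Let $D=\max_id_i$, and note that $k\le D$.

Build a source with budget one and a $d_i$-task for each $i$. In a yes-instance, its optimal average error is zero. We claim that in a no-instance it incurs an error in every $T+1$ consecutive slots, where $T=2D^4$.

Suppose not. Then there is an interval $I$ of $T$ slots in which each task $i$ is updated in every window of length $d_i$. For every task, add the two slots adjacent to $I$ as artificial updates. The resulting gaps of task $i$ are at most $d_i$ and sum to $T+1$. There are at most $T+k$ gaps in all, so
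\[
\sum_i\sum_{\text{gaps }g\text{ of }i}\Big(1-\frac g{d_i}\Big)\le T+k-(T+1)<D.
\]
Call a gap \emph{short} if $g<d_i$. Each short gap contributes at least $1/D$, so there are fewer than $D^2$ of them.

Divide $I$ into $2D^2$ intervals of length $D^2$. A short gap, including its endpoints, meets at most two of these intervals. Hence some interval $J$ meets no short gap. Within $J$, each task $i$ is updated exactly on one residue class modulo $d_i$. Any two such classes that intersect do so in every interval of length $D^2$. Since at most one task is updated per slot, the classes are pairwise disjoint. They form a valid schedule, which is a contradiction and proves the claim.

Now take $M=N=(4D^5)^{\lceil1/\alpha\rceil}$ copies of this source, with $\bar\delta=D+1$. The system has polynomial size. In a yes-instance, $\popt=0$. In a no-instance,
\[
\popt\ge\frac1{k(T+1)}\ge\frac1{3D^5}>K^{-\alpha}.
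\]
The average error of an explicit periodic schedule can be computed in polynomial time. A schedule with gap at most $K^{-\alpha}$ would therefore distinguish the two cases. \hfill$\square$

\end{document}
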